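\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\cD}{c_{\mathcal D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Fup}{\overline{F}}
\newcommand{\Flo}{\underline{F}}
\DeclareMathOperator{\diag}{diag}
\def\qed{\hfill$\Box$}

\begin{document}
\title{Perceived Risk Selects the Winning Virus in Weakly Coupled Stochastic SIS Communities with Strong Game-theoretic Social Distancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When competing SIS viruses share a well-mixed population whose social distancing follows a replicator equation, the reproduction numbers decide which virus can survive. How much each virus is feared plays no part. We prove that a different rule holds for the stochastic epidemic on an undirected network of weakly coupled communities, each reacting to its own cases. We assume that every link is weak, that full distancing stops every virus, and that outbreaks held down by distancing fade out before the next introduction while unchecked outbreaks do not. All viruses are imported at a common rate, which is sent to zero last. If communities are small compared with the inverse coupling strength, the virus with the largest ratio of growth rate to perceived risk accounts for asymptotically all of the time-averaged prevalence. This holds for any number of viruses, from any initial infections, and even if the winner has the smallest reproduction number. For large communities we obtain a second explicit index, provided that the spectrum of the network is asymptotically nonnegative. The proofs show that the viruses compete for a single resource, the complacency that a community accumulates between outbreaks.
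\end{abstract}

\section{Introduction}

Variants of a pathogen differ both in how easily they spread and in how much they alarm the public. An alarming variant provokes social distancing, which slows its own transmission. It is natural to ask whether this feedback can decide a contest between variants. Can a mild strain displace a more transmissible one because people fear it less?

Catalano, Paarporn and Gracy \cite{cpg25,cpg26} introduced a model in which the question can be posed exactly. Two SIS viruses spread in one population, virus $k$ carries a perceived risk factor $r_k$, and distancing evolves by replicator equations. They found that coexistence equilibria require equal reproduction numbers, and pointed out that this condition does not involve $r_1$ or $r_2$. The distancing provoked by one virus slows its rival by the same factor, so the classical rule that the larger reproduction number wins \cite{bt89} is undisturbed. Among the problems left open in \cite{cpg25} are the networked version of the model and the use of perceived risk as a control.

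Several works bear on the question. Pharaon and Bauch \cite{pb18} coupled imitation driven by perceived severity to a deterministic two-strain SIR model. The closest to our conclusion is \cite{akw21}, where simulations show an asymptomatic strain gaining ground when people react to symptomatic neighbors. Demographic noise is known to break ties between strains with equal reproduction numbers \cite{kogan14,parsons17}, and to favor traits that enlarge the local population \cite{constable16}. For traits of the latter kind, Hutzenthaler, Jordan and Metzler \cite{hjm15} proved a sharp fixation threshold in a many-demes diffusion limit. The disadvantage that is overcome there tends to zero as the local population grows.

Here we place the game of \cite{cpg25} in each community of a network and keep the infections stochastic. We work in a regime of many weak links and frequent local extinction, with a small rate of importation (Assumptions~\ref{as:rates}--\ref{as:init}). Let $\beta_k$ and $\delta_k$ be the spreading and healing rates of virus $k$, and let $q$ be the factor by which distancing reduces contacts. The outcome is governed by the indices
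\begin{equation}\label{eq:index}
F_k:=\frac{q\beta_k-\delta_k}{2r_k},\qquad
G_k:=F_k\,\frac{q(1-q)\beta_k}{\delta_k-q^2\beta_k}.
\end{equation}

We establish three results in this regime. First, when communities are small compared with the inverse coupling strength, the virus with the largest $F_k$ excludes all others as importation vanishes (Theorem~\ref{thm:small}). Second, when communities are large, the same is true of $G_k$, under a spectral condition on the network (Theorem~\ref{thm:any}). Under that condition, a sufficiently less feared virus wins at all intermediate sizes too. Third, we identify the mechanism: each imported virus holds almost all of the network at or below its own epidemic threshold (Proposition~\ref{prop:crit}). No weak-selection assumption is made, and the deterministic model can predict the opposite winner on the same network (Proposition~\ref{prop:ode}).

The argument draws on three older ideas. Counting transmission between whole communities goes back to household models \cite{bms97}. The principle that the competitor needing least of a shared resource wins comes from the chemostat \cite{hhw77}. Finally, our resource behaves like the fuel in a forest-fire model \cite{ds92}, for which R\'ath and T\'oth \cite{rt09} proved self-organized criticality in a mean-field setting with one type of fire. Links between epidemics and self-organized criticality were proposed in \cite{ra96,mz21}.

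\subsection*{Paper Outline}
Section~\ref{sec:model} defines the process and treats its deterministic counterpart. Section~\ref{sec:local} estimates what happens inside one community, and Section~\ref{sec:crit} passes to the network. The main theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:end} lists what remains open.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, the indicator vector of a set $S$ is $\one_S$, and $\one\{\cdot\}$ is the indicator of an event. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm or its operator norm. For a symmetric nonnegative matrix $W=(w_{ij})$, a vector $a\ge0$ and $S\subseteq[n]$, we let $R_S(a)$ be the spectral radius of $(\sqrt{a_i}\,w_{ij}\sqrt{a_j})_{i,j\in S}$. It equals the norm of that matrix, and $R_\emptyset(a)=0$.

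\section{Model}\label{sec:model}

There are $m$ viruses and $n$ communities of $N$ individuals each. An individual carries at most one virus. Let $I_{ik}(t)$ be the number infected by virus $k$ in community $i$, and put $I_i=\sum_kI_{ik}$ and $s_i=1-I_i/N$. Distancing is a dominant strategy for the infected in \cite{cpg25}, so we let them distance from the outset. A susceptible member of community $i$ distances with probability $z_i(t)$. We write $u_i=1-(1-q)z_i$.

\subsection{Payoffs and coupled dynamics}
We use the payoffs of \cite{cpg25}, evaluated at the local prevalences $I_{ik}/N$, with perceived risk factors $(N/K)r_k$. The parameter $K$ sets the number of cases at which a community starts to react. Distancing then pays $-\cD+\sum_kr_kI_{ik}/K$, and not distancing pays $-\sum_kr_kI_{ik}/K$. The replicator equation is
\begin{equation}\label{eq:rep}
\dot z_i=z_i(1-z_i)\Big(\frac2K\sum_kr_kI_{ik}-\cD\Big).
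\end{equation}
Note that $z_i$ is a mixed strategy. It is not rounded to a multiple of $1/N$, and it can become very small. The infections jump according to
\begin{equation}\label{eq:jumps}
\begin{aligned}
I_{ik}&\to I_{ik}+1&&\text{at rate } q\beta_ku_is_i\Big(I_{ik}+\eps\sum_jw_{ij}I_{jk}+\eps\eta_kK\Big),\\
I_{ik}&\to I_{ik}-1&&\text{at rate } \delta_kI_{ik}.
\end{aligned}
\end{equation}
Here $W=(w_{ij})$ is the network and $\eps\in(0,1)$ is the coupling strength. The last term is importation from an outside reservoir holding $\eta_kK$ cases. Infections caused by the two terms containing $\eps$ are called \emph{introductions}. A community that receives no introductions is \emph{isolated}.

\begin{assumption}\label{as:rates}
We have $q\in(0,1)$, $\cD>0$ and $\eta_1>0$. For every $k$, $r_k>0$, $\eta_k\in[0,1]$, and $0<q^2\beta_k<\delta_k<q\beta_k$.
\end{assumption}
Thus each virus spreads if no susceptible distances, and recedes if all do.

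We consider a sequence of systems. The number $m$, the parameters in Assumption~\ref{as:rates}, and two constants $w_0,z_0>0$ are fixed. Everything else may vary, and unlabelled limits are taken along the sequence.

\begin{assumption}\label{as:net}
The matrix $W$ is symmetric and nonnegative, its row sums lie in $[w_0,1]$, and $w_{\max}:=\max_{i,j}w_{ij}\to0$.
\end{assumption}
No connectivity, expansion or homogeneity is required, and there is no upper bound on $n$.

\begin{assumption}\label{as:scale}
We have $K\ge1$, $K/\log(1/\eps)\to0$ and $\log(1/\eps)/N\to0$.
\end{assumption}
An outbreak held at about $K$ cases therefore dies by chance before the next introduction, whereas one involving a positive fraction of the community does not.

\begin{assumption}\label{as:init}
The initial infections are arbitrary, and $z_i(0)\in[z_0,1-z_0]$. The system is observed up to a time $T_0\ge N^2/\eps$.
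\end{assumption}
The required horizon does not depend on $n$. Our object of study is the mean number of cases per community, in units of $K$:
\begin{equation}\label{eq:X}
X_k:=\frac1{nT_0}\sum_{i}\int_0^{T_0}\frac{\E I_{ik}(t)}{K}\,dt.
\end{equation}

\subsection{The deterministic counterpart}
For two viruses with $\eta_1=\eta_2$, the mean-field equations of \eqref{eq:jumps} are
\begin{equation}\label{eq:ode}
\dot y_{ik}=q\beta_ku_i(1-y_{i1}-y_{i2})\Big(y_{ik}+\eps\sum_jw_{ij}y_{jk}+\iota\Big)-\delta_ky_{ik},
\end{equation}
where $\iota=\eps\eta_1K/N$. In these equations no behavior can rescue a virus that spreads no faster than its rival and heals sooner.

\begin{proposition}\label{prop:ode}
Consider \eqref{eq:ode} with $y_{ik}(0)\ge0$, $y_{i1}(0)+y_{i2}(0)\le1$, $\iota\in(0,1)$, a nonnegative $W$ with row sums at most $1$, and any continuous functions $z_i(t)\in[0,1]$. If $\beta_1\le\beta_2$ and $\Delta:=\delta_1-\delta_2>0$, then
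$\limsup_{t\to\infty}y_{i1}(t)\le2\iota^{\Delta/(\Delta+2q\beta_2)}$ for every $i$.
\end{proposition}
\textit{Proof:} Put $\sigma_i=u_i(1-y_{i1}-y_{i2})\in[0,1]$. The vector $y_k=(y_{ik})_i$ solves $\dot y_k=A_k(t)y_k+\iota q\beta_k\sigma$, where $A_k=q\beta_k\diag(\sigma)(\mathrm{Id}+\eps W)-\delta_k\mathrm{Id}$ is Metzler. Since $A_1\le A_2-\Delta\,\mathrm{Id}$, the transition matrices satisfy $0\le\Phi_1(t,t')\le e^{-\Delta(t-t')}\Phi_2(t,t')$. The row sums of $\Phi_2(t,t')$ are at most $e^{2q\beta_2(t-t')}$.

Importation makes $y_2(1)$ strictly positive, so $y_1(1)\le Cy_2(1)$ for some $C$. Apply variation of constants from time $1$, and split the integral at $t-L$. For $t\ge L+1$ this gives
\[
y_1(t)\le\big(Ce^{-\Delta(t-1)}+e^{-\Delta L}\big)y_2(t)+\iota e^{2q\beta_2L}\one .
\]
Use $y_2\le\one$ and choose $L$ with $e^{-(\Delta+2q\beta_2)L}=\iota$.\qed

\section{Analysis: Complacency and outbreak sizes}\label{sec:local}

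Assumptions~\ref{as:rates}--\ref{as:init} are in force from now on. In the proofs we choose the time unit so that $\cD=1$, which does not change $F_k$, $G_k$ or $X_k$. Define the positive constants
\[
b_k=q\beta_k,\quad g_k=b_k-\delta_k,\quad d_k=\delta_k-qb_k,\quad\rho_k=2r_k,\quad\kappa_k=(g_k+d_k)/\rho_k .
\]
Then $F_k=g_k/\rho_k$ and $G_k=\kappa_kg_k/d_k>F_k$. To treat all community sizes together, we set
\begin{equation}\label{eq:updown}
\Fup_k:=\begin{cases}F_k&\text{if }\eps N\to0,\\G_k&\text{otherwise,}\end{cases}
\qquad
\Flo_k:=\begin{cases}G_k&\text{if }\eps N\to\infty,\\F_k&\text{otherwise.}\end{cases}
\end{equation}

We also speed up time by the factor $\Lambda:=1/(\eps K)$. The horizon becomes a number $T$ that is at least a constant times $N^2$. Put
\[
x_{ik}=I_{ik}/K,\qquad\nu_{ik}=\sum_jw_{ij}x_{jk}+\eta_k,\qquad J_i=\sum_k\rho_kx_{ik},\qquad\chi_i=\one\{I_i>0\}.
\]
Local infections, recoveries and introductions now have rates $\Lambda b_ku_is_iI_{ik}$, $\Lambda\delta_kI_{ik}$ and $b_ku_is_i\nu_{ik}$. The central variable is the \emph{complacency}
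\begin{equation}\label{eq:a}
a_i:=-\Lambda^{-1}\log z_i>0,\qquad\text{which obeys}\qquad\dot a_i=(1-z_i)(1-J_i)\le1 .
\end{equation}
It grows while the community is healthy, and virus $k$ consumes it in proportion to $r_k$.

For a family of random quantities $f_i(t)$ we write $\av f=(nT)^{-1}\sum_i\int_0^T\E f_i(t)\,dt$. Thus $X_k=\av{x_k}$ and $\av{\nu_k}\le\av{x_k}+1$. Assumption~\ref{as:init} still holds if $T$ is increased by $1$, so our estimates for averages also apply to time windows that end before $T+1$. The letters $c,C$ denote positive constants that depend only on the fixed parameters, unless stated otherwise. Inequalities are asserted for all sufficiently late members of the sequence, with auxiliary parameters held fixed. We drop the index $i$ when possible.

Let $\gen$ be the generator of the process, and $\gen^0$ the generator of an isolated community. In each system the jump rates are bounded and $a_i(t)\le a_i(0)+t$. Hence Dynkin's formula applies to all functions used below, with square-integrable martingales. For $\zeta\in(0,1)$,
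\begin{equation}\label{eq:zeta}
\gen^0\zeta^{I}=\Lambda(1-\zeta)\zeta^{I-1}\sum_kI_k(\delta_k-b_kus\zeta).
\end{equation}
The same formula holds for $\zeta^{I_k}$, with $I_k$ in place of $I$ and only the $k$th summand. Taking $\zeta_0=\min_k\delta_k/(2b_k)$ gives
\begin{equation}\label{eq:zeta0}
\gen^0\zeta_0^I\ge c\Lambda\zeta_0^I\chi .
\end{equation}
Next,
\begin{equation}\label{eq:epsI}
\gen(\eps I_k)=(b_kus-\delta_k)x_k+\eps b_kus\nu_k,\qquad b_ku-\delta_k=-d_k+(g_k+d_k)(1-z).
\end{equation}
The martingale part $M_k$ of $\eps I_k$ has predictable quadratic variation growing at rate at most $C\eps(x_k+\nu_k)$. The term $\nu_k$ is absent in an isolated community. Finally, Assumption~\ref{as:scale} implies that for fixed $\zeta\in(0,1)$ and $L,\gamma>0$,
\begin{equation}\label{eq:scales}
\Lambda\zeta^{LK}\to\infty,\qquad\Lambda N\zeta^{\gamma N}\to0,\qquad N/K\to\infty .
\end{equation}

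We first show that importation keeps complacency from growing without bound.

\begin{lemma}\label{lem:tail}
There are $c,C>0$, independent of $\eta_1,\dots,\eta_m$, such that $\theta:=c\eta_1$ satisfies $\E e^{\theta a_i(t)}\le C$ for all $i$ and $t$.
\end{lemma}
\textit{Proof:} Choose $\zeta\in(0,1)$ and $\gamma\in(0,1/2)$ with $b_k(1-\gamma)^2\zeta>\delta_k$ for all $k$. Put $\theta=(1-\zeta)b_1\eta_1/8$ and $L=5/\min_k\rho_k$. Suppose that $a\ge1$. Then $z\le e^{-\Lambda}\le\gamma$, so $u\ge1-\gamma$. We claim that
\[
\Theta:=\theta(1+\zeta^I)\dot a+\gen\zeta^I\le-\theta .
\]
The first term is at most $2\theta$, and introductions can only lower $\zeta^I$. There are three cases.
\begin{itemize}
\item If $I=0$, importation gives $\gen\zeta^I\le-(1-\zeta)b_1\eta_1/2=-4\theta$.
\item If $1\le I\le LK$, then $s\ge1-\gamma$, and \eqref{eq:zeta} gives $\gen\zeta^I\le-c\Lambda\zeta^{LK}\to-\infty$.
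\item If $I>LK$, then $J\ge5$, so the first term is at most $-2\theta$. The second is nonpositive for $I\le\gamma N$, and at most $C\Lambda N\zeta^{\gamma N}\to0$ for $I>\gamma N$.
\end{itemize}
This proves the claim. Now let $\psi(a)=\max\{e^{\theta(a-1)}-1,0\}$ and $V=\psi(a)(1+\zeta^I)$. For $a>1$,
\[
\gen V=\psi(a)\Theta+\theta(1+\zeta^I)\dot a\le-\theta V/2+2\theta .
\]
The same bound is trivial where $V=0$. Since $a(0)\le1$, we have $V(0)=0$, so $\E V(t)\le4$. Hence $\E e^{\theta a(t)}\le5e^\theta$.\qed

The next lemma says that the total perceived risk balances the cost of distancing, and that the cases are concentrated in a vanishing fraction of the communities.

\begin{lemma}\label{lem:balance}
The following hold: 1) $\av J\to1$; 2) $\av\chi\to0$; 3) $\av{(\int_t^{t+1}x_k)^2}\le C$ for each $k$.
\end{lemma}
\textit{Proof:} (1) Let $v=\Lambda^{-1}\log(z/(1-z))$. Then $\dot v=J-1$, so
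\[
\av J-1=\frac1{nT}\sum_i\E[v_i(T)-v_i(0)].
\]
Since $v\ge-a$ and $v(0)=o(1)$, Lemma~\ref{lem:tail} gives $\av J\ge1-o(1)$.

For the other direction, fix $z^*\in[1-z_0,1)$ such that $b_ku-\delta_k\le-d_k/2$ for all $k$ whenever $z\ge z^*$. Let $\sigma$ be the last time in $[0,T]$ at which $z\le z^*$. Integrating \eqref{eq:epsI} pathwise gives
\[
\frac{d_k}2\int_\sigma^Tx_k\le\eps N+\eps b_k\int_0^T\nu_k+2\sup_{t\le T}|M_k(t)| .
\]
By Doob's inequality, $\E\sup_{t\le T}|M_k(t)|\le1+\E M_k(T)^2\le1+C\eps\,\E\int_0^T(x_k+\nu_k)$. Also $v(T)\le o(1)+\int_\sigma^TJ$. Therefore $\av J\le1+o(1)+C\eps(1+\av J)$, which proves (1). In particular, $\av{x_k}$ and $\av{\nu_k}$ are bounded by constants that do not depend on the importation rates.

(2) By \eqref{eq:zeta0}, $\gen\zeta_0^I\ge c\Lambda\zeta_0^I\chi-\sum_kb_k\nu_k$. As $\zeta_0^I$ is bounded, Dynkin's formula gives $\Lambda\av{\zeta_0^I\chi}\le C$. Splitting according to whether $I\le LK$, we get $\av\chi\le C/(\Lambda\zeta_0^{LK})+C/L$. Apply \eqref{eq:scales} and then let $L\to\infty$.

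(3) Drop the index $k$ from the constants and from $x_k,\nu_k,M_k$. Let $Q=\eps I_k+\kappa a$. By \eqref{eq:a} and \eqref{eq:epsI},
\begin{equation}\label{eq:Q}
\gen Q\le-d\,x+\kappa+\eps b\nu,\qquad\gen Q^2\le2Q(-d\,x+\kappa+\eps b\nu)+C\eps(x+\nu).
\end{equation}
We have $Q(0)^2/T\to0$ and $\av Q\le C$, so averaging gives $\av{Qx}\le C+C\eps\av{Q\nu}$.

Put $A=\eps K(1+\av{x^2})$, which is finite. Then $A\le\eps K+\av{Qx}$. Since $\av{\nu^2}\le2(1+\av{x^2})$ and $\av{a^2}\le C$, the Cauchy--Schwarz inequality gives $\av{Q\nu}\le CA+C\sqrt{A/(\eps K)}$. Thus $A\le C+C\eps A+C\sqrt{\eps A}$, and so $A\le C$. It follows that $\av{Q^2}\le C$ and $\eps^2\av{\nu^2}\le C$. The first inequality in \eqref{eq:Q} yields
\[
d\int_t^{t+1}x\le Q(t)+\kappa+\eps b\int_t^{t+1}\nu+M(t+1)-M(t),
\]
and the square of each term on the right has bounded average.\qed

We now bound from above the case load that introductions of a virus can generate. The bound holds whatever the other viruses do.

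\begin{lemma}\label{lem:upper}
For each $k$ there are nonnegative functions $\Psi_i,e_i$ of the state, with $\av\Psi\to0$ and $\av e\to0$, such that
\begin{equation}\label{eq:upper}
\gen\Psi_i\le-x_{ik}+\Fup_ka_i\nu_{ik}+e_i .
\end{equation}
Moreover, $\av z\to0$ if $\eps N\to0$.
\end{lemma}
\textit{Proof:} Drop the index $k$ as before, and let $\pi=1-(\delta/b)^{I_k}$. By \eqref{eq:zeta}, $\gen^0\pi\le0$. Introductions of virus $k$ have rate at most $b\nu$ and raise $\pi$ by at most $g/b$. We also have $\dot a\le(1-z)(1-\rho x)$ and $\pi\le\chi$. Since $K\ge1$, $x(1-\pi)\le I_k(\delta/b)^{I_k}\le C\chi$. Therefore
\begin{equation}\label{eq:api}
\gen^0(a\pi)\le-\rho(1-z)x+C\chi,\qquad\gen(a\pi)\le\gen^0(a\pi)+ga\nu .
\end{equation}
Let $\Psi^+=(\eps I_k+\kappa a\pi)/d$. When \eqref{eq:epsI} and \eqref{eq:api} are combined, the terms in $(1-z)x$ cancel, and we get
\begin{equation}\label{eq:psiplus}
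\gen^0\Psi^+\le-x+C\chi,\qquad\gen\Psi^+\le-x+G_ka\nu+C(\chi+\eps\nu).
\end{equation}
Lemmas~\ref{lem:tail} and \ref{lem:balance} give $\av{\Psi^+}\le C\eps K+C\av{a^2}^{1/2}\av\chi^{1/2}\to0$. This proves \eqref{eq:upper} when $\Fup_k=G_k$.

Suppose now that $\eps N\to0$, and take $\Psi=a\pi/\rho\le C\Psi^+$. By \eqref{eq:api}, inequality \eqref{eq:upper} holds with $\Fup_k=F_k$ and $e=zx+C\chi$. It remains to show that $\av{zx}\to0$.

Fix $L>0$ and let $V=1-e^{-L\Psi^+}\in[0,1]$. Concavity gives $\gen^0V\le Le^{-L\Psi^+}\gen^0\Psi^+$, and introductions add at most $b\nu$. By \eqref{eq:psiplus},
\[
\av{xe^{-L\Psi^+}}\le C\av\chi+C/L .
\]
Where $a\le\Lambda^{-1/2}$, we have $\Psi^+\le C(\eps N+\Lambda^{-1/2})\to0$. Elsewhere, $z\le e^{-\sqrt\Lambda}\to0$. Hence $\limsup\av{zx}\le C/L$, and $L$ is arbitrary.

Summing over $k$ gives $\av{zJ}\to0$. By \eqref{eq:a}, $\av z=1-\av J+\av{zJ}-\av{\dot a}$. Lemma~\ref{lem:tail} gives $|\av{\dot a}|\le C/T$, so $\av z\to0$.\qed

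The corresponding lower bound is needed only for an isolated community.

\begin{lemma}\label{lem:lower}
Fix $\tau>0$ and $0<\alpha<B$, and put $B'=\kappa_1B/d_1$. Start an isolated community with one case of virus $1$, no other cases, and complacency $a_0$. Let $Y=\int_0^\tau x_1\,dt$ and $\phi(a_0)=\E\min\{Y,B'\}$. Then, uniformly in $a_0\in[\alpha,B]$,
\[
b_1\phi(a_0)\ge\Flo_1a_0-o(1).
\]
\end{lemma}
\textit{Proof:} We drop the index $1$, and allow constants to depend on the auxiliary parameters. Fix $\zeta\in(\delta/b,1)$ and $0<\gamma<\min\{\alpha,1/2\}$ with $b(1-\gamma)^2\zeta\ge\delta$. Let $\sigma$ be the first time at which $a\le\gamma$.

Before $\sigma$ we have $z\le\gamma$, so \eqref{eq:zeta} gives $\gen^0\zeta^I\le C\Lambda N\zeta^{\gamma N}=o(1)$. By optional stopping,
\[
\Prob(\sigma>\tau/2,\ I(\tau/2)=0)\le\zeta+o(1).
\]
Consider instead the event $\{\sigma>\tau/2,\ I(\tau/2)>0\}$. On it, $I>0$ throughout $[0,\tau/2]$, and \eqref{eq:a} gives $\rho\int_0^{\tau/2}x\le2B+\tau$. For a large fixed $L$, the process must then spend time at least $\tau/4$ in $\{1\le I\le LK\}$. By \eqref{eq:zeta0}, the expected time spent in that set is at most $C/(\Lambda\zeta_0^{LK})\to0$. So this event has probability $o(1)$.

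Consequently, $\sigma\le\tau/2$ with probability at least $1-\zeta-o(1)$. In that case \eqref{eq:a} gives
\begin{equation}\label{eq:burn}
\int_0^{\tau/2}(1-z)x\,dt\ge(a_0-\gamma)/\rho .
\end{equation}
Since $B'\ge B/\rho$, we get $b\phi(a_0)\ge b(1-\zeta)(a_0-\gamma)/\rho-o(1)$. Letting $\gamma\to0$ and $\zeta\to\delta/b$ proves the lemma when $\Flo_1=F_1$.

Suppose now that $\eps N\to\infty$. Stop the martingale $M$ when $\int_0^tx$ reaches $B'$. The stopped martingale has variance at most $C\eps$, so its supremum norm is at most $\eps^{1/4}$ with probability $1-o(1)$. Assume that this bound and \eqref{eq:burn} hold, and that $Y<B'$.

By \eqref{eq:epsI}, $\eps I\le C$ on $[0,\tau]$. Hence $1-s\le C/(\eps N)\to0$ there. There is also a time $t\in[\tau/2,\tau]$ with $x(t)\le2B'/\tau$, so that $\eps I(t)\le C\eps K\to0$. Integrating \eqref{eq:epsI} up to this time gives
\[
d\int_0^tx=(g+d)\int_0^t(1-z)x+o(1).
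\]
With \eqref{eq:burn}, this yields $\min\{Y,B'\}\ge\kappa(a_0-\gamma)/d-o(1)$. The same bound is trivial if $Y\ge B'$. Taking expectations and letting $\gamma\to0$ and $\zeta\to\delta/b$ proves the lemma with $\Flo_1=g\kappa/d=G_1$.\qed

\begin{remark}[Epidemiological interpretation]
An introduction of virus $k$ takes hold with probability about $g_k/b_k$. The outbreak then runs until it has used up the local complacency, which takes a case load of $a/\rho_k$. Each unit of case load causes $b_k$ introductions elsewhere, for unit row sums. The product is $F_ka$. In a large community the outbreak is still growing when distancing begins, and its decline multiplies the case load by $G_k/F_k$.
\end{remark}

\section{Threshold analysis on the network}\label{sec:crit}

The preceding remark suggests that $\Flo_1R_S(a)$ acts as a reproduction number for virus $1$ among the communities of $S$. We show that virus $1$ keeps it from exceeding one, apart from a negligible set of communities. We will use the following fact. If $0\le a\le B$ and $0\le a'\le a+h$ on $S$, then $\sqrt{a'_i}\le\sqrt{a_i}+\sqrt h$. Since $\|W\|\le1$, this gives
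\begin{equation}\label{eq:perturb}
R_S(a')\le R_S(a)+2\sqrt{hB}+h .
\end{equation}

\subsection{Virus 1 limits the complacency of the network}

\begin{proposition}\label{prop:crit}
Consider system \eqref{eq:rep}--\eqref{eq:jumps} under Assumptions~\ref{as:rates}--\ref{as:init}, and fix $\gamma>0$. Let $S(t)$ be a largest subset of $[n]$ with $R_{S(t)}(a(t))\le(1+\gamma)/\Flo_1$, ties being broken by a fixed rule. Then $\av{\one\{i\notin S(t)\}}\to0$.
\end{proposition}
\textit{Proof:} The idea is that the force of infection actually exerted by virus $1$ during a short window is a test vector for the spectral radius.

Fix $B\ge1$. Then fix $\alpha\in(0,1)$ with $2\sqrt{\alpha B}+\alpha\le\gamma/(2\Flo_1)$, and fix $h\in(0,1)$. Apply Lemma~\ref{lem:lower} with $\tau=h^2$ on the interval $[\alpha,B+1]$. This defines $\phi$, and a constant $B'$ that does not depend on $h$.

Between introductions, a community evolves as an isolated one. We may therefore construct the process as follows. Introductions are obtained by thinning independent marked Poisson processes, one for each community and virus. Each point is marked with fresh independent clocks, which drive the local infections and recoveries until the next introduction into that community. We use the filtration in which a mark is revealed when its point occurs. Introductions keep their intensities in this filtration.

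\emph{Step 1: first introductions.} Fix $t$ and define
\[
A=\{j: I_j(t)=0,\ \alpha\le a_j(t)\le B\},\qquad f_j(t')=\int_t^{t'}\nu_{j1},\qquad f_j=f_j(t+h).
\]
Note that $f_j\ge\eta_1h>0$. Let $\sigma_j$ be the time of the first introduction into $j$ after $t$. Set $\xi_j=1$ if $j\in A$, $\sigma_j\le t+h$, this introduction carries virus $1$, and $f_j(\sigma_j)\le\sqrt h$. Otherwise set $\xi_j=0$. On the window $[t,t+h]$, this event occurs with intensity
\[
p_j(t')=b_1u_j(t')\nu_{j1}(t')\,\one\{j\in A,\ t'\le\sigma_j,\ f_j(t')\le\sqrt h\}.
\]
When $\xi_j=1$, let $U_j$ be the value of $\min\{Y,B'\}$ for the isolated outbreak determined by the mark at $\sigma_j$. Otherwise let $U_j=0$. Put
\[
Z_j=\xi_j-\int_t^{t+h}p_j\,dt',\qquad Z'_j=U_j-\int_t^{t+h}p_j\,\phi(a_j)\,dt' .
\]
These are terminal values of compensated jump martingales, with $\E Z_j^2\le1$ and $\E(Z_j')^2\le(B')^2$. Different communities have no common jumps, so their martingales are orthogonal. As $\sum_jw_{ij}^2\le w_{\max}$,
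\begin{equation}\label{eq:lln}
\E(WZ)_i^2\le w_{\max},\qquad\E(WZ')_i^2\le(B')^2w_{\max}.
\end{equation}

\emph{Step 2: disturbed outbreaks are rare.} Let $D_j$ be the indicator that $\xi_j=1$ and either $\sigma_j>t+h-\tau$ or another introduction into $j$ occurs in $(\sigma_j,t+h]$. If $\xi_j=1$ and $D_j=0$, then $j$ follows the isolated outbreak for time $\tau$ inside the window. Hence in all cases
\begin{equation}\label{eq:realized}
\int_t^{t+h}x_{j1}\ge U_j-B'D_j .
\end{equation}
Late first introductions contribute at most $C\tau$ to $\av D$, by Lemma~\ref{lem:balance}. Second introductions contribute at most $C\av{\xi\int_t^{t+h}\sum_k\nu_k}$. To bound this, put $\mu_l=\int_t^{t+h}\sum_kx_{lk}$. By the symmetry of $W$,
\[
\sum_j\xi_j\int_t^{t+h}\sum_k\nu_{jk}\le\sum_l(W\xi)_l\,\mu_l+mh\sum_j\xi_j .
\]
Since $\int p_j\le b_1\sqrt h$, we have $\E\xi_j\le b_1\sqrt h$ and $(W\xi)_l\le b_1\sqrt h+|(WZ)_l|$. Lemma~\ref{lem:balance} gives $\av\mu\le Ch$ and $\av{\mu^2}\le C$. By \eqref{eq:lln} and the Cauchy--Schwarz inequality,
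\begin{equation}\label{eq:D}
\av D\le Ch^{3/2}+o(1).
\end{equation}

\emph{Step 3: the test vector.} Let $A'=\{j\in A:\sigma_j>t+h,\ f_j\le\sqrt h\}$. For $j\in A'$ we have, throughout the window, $p_j=b_1u_j\nu_{j1}$, $a_j\in[a_j(t),B+1]$ and $u_j\ge1-e^{-\Lambda\alpha}$. Put $F'=\Flo_1/(1+\gamma/2)$. Lemma~\ref{lem:lower} then gives $\int p_j\phi(a_j)\ge F'a_j(t)f_j$. For $j\notin A'$ this integral is nonnegative. The definition of $\nu_{i1}$ and \eqref{eq:realized} now yield
\[
f_i\ge\eta_1h+F'\sum_{j\in A'}w_{ij}a_j(t)f_j-|(WZ')_i|-B'(WD)_i .
\]
Let $A''$ be the set of $i\in A'$ with $|(WZ')_i|+B'(WD)_i\le\eta_1h$. Then
\[
F'\sum_{j\in A''}w_{ij}a_j(t)f_j\le f_i\qquad\text{for all }i\in A'' .
\]
Because $f$ is strictly positive, the nonnegative matrix $(w_{ij}a_j(t))_{i,j\in A''}$ has spectral radius at most $1/F'$. It is similar to the matrix defining $R_{A''}(a(t))$, so $R_{A''}(a(t))\le1/F'$.

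Let $S'=A''\cup\{j:a_j(t)<\alpha\}$. On $S'$ we have $a_j(t)\le a_j(t)\one\{j\in A''\}+\alpha$. By \eqref{eq:perturb} and the choice of $\alpha$, $R_{S'}(a(t))\le(1+\gamma)/\Flo_1$. Thus $|S(t)|\ge|S'|$.

\emph{Step 4: the exceptional set.} If $i\notin S'$, then one of the following occurs.
\begin{itemize}
\item $I_i(t)>0$. The average probability is $o(1)$ by Lemma~\ref{lem:balance}.
\item $a_i(t)>B$. The probability is at most $Ce^{-\theta B}$ by Lemma~\ref{lem:tail}.
\item $\sigma_i\le t+h$ or $f_i>\sqrt h$. The average probability is at most $C\sqrt h$, by Markov's inequality and $\av{\nu_k}\le C$.
\item $|(WZ')_i|+B'(WD)_i>\eta_1h$. The average probability is at most $CB'\sqrt h+o(1)$, by \eqref{eq:lln} and \eqref{eq:D}.
\end{itemize}
Therefore $\limsup\av{\one\{i\notin S(t)\}}\le Ce^{-\theta B}+C(1+B')\sqrt h$. Let $h\to0$ and then $B\to\infty$.\qed

\subsection{A virus of lower index is subcritical}

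\begin{proposition}\label{prop:sub}
Consider system \eqref{eq:rep}--\eqref{eq:jumps} under Assumptions~\ref{as:rates}--\ref{as:init}. If $\Fup_k<\Flo_1$, then
\begin{equation}\label{eq:sub}
\limsup X_k\le\frac{\eta_k\Fup_k}{1-\Fup_k/\Flo_1}\,\limsup\av a .
\end{equation}
\end{proposition}
\textit{Proof:} Fix $\gamma>0$ with $\vartheta:=(1+2\gamma)\Fup_k/\Flo_1<1$, and $h_0\in(0,1)$ with $2\sqrt{h_0}+h_0\le\gamma/\Flo_1$. Let $B\ge1$ and $h=h_0/B$. With $S(t)$ as in Proposition~\ref{prop:crit}, define
\[
S=\{i\in S(t):a_i(t)\le B\},\qquad H=\diag\big((a_i(t)+h)\one\{i\in S\}\big).
\]
By \eqref{eq:perturb}, $\|\Fup_kH^{1/2}WH^{1/2}\|\le\vartheta$.

Write $\E_t$ for expectation conditional on the state at time $t$, and let $\hat x_i=\E_t\int_t^{t+h}x_{ik}$. Lemma~\ref{lem:balance} gives $\av{\hat x^2}\le C$. On the window, $a_i\le a_i(t)+h$. So Lemma~\ref{lem:upper} and Dynkin's formula give
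\[
\hat x_i\le\Fup_k(a_i(t)+h)\big((W\hat x)_i+\eta_kh\big)+\Psi_i(t)+\E_t\int_t^{t+h}e_i .
\]
We use this only for $i\in S$. With $\Gamma=\Fup_kHW$, we obtain
\begin{equation}\label{eq:iterate}
\hat x\le\Gamma\hat x+\Fup_k\eta_kh\,H\one+\hat e,\qquad
\hat e_i:=\Psi_i(t)+\E_t\int_t^{t+h}e_i+\hat x_i\one\{i\notin S\}.
\end{equation}
By the Cauchy--Schwarz inequality, Lemmas~\ref{lem:tail} and \ref{lem:upper}, and Proposition~\ref{prop:crit}, $\av{\hat e}\le Ce^{-\theta B/2}+o(1)$.

The identity $\Gamma^pH=H^{1/2}(\Fup_kH^{1/2}WH^{1/2})^pH^{1/2}$ gives
\[
\one^\top\Gamma^pH\one\le\vartheta^p\,\one^\top H\one,\qquad\|\Gamma^{p+1}\|\le CB\vartheta^p .
\]
Also, $\Gamma$ is nonnegative with column sums at most $CB$. Iterate \eqref{eq:iterate} $P$ times, sum over $i$, and average. The result is
\[
\av{\hat x}\le\frac{\Fup_k\eta_kh(\av a+h)}{1-\vartheta}+P(CB)^P\av{\hat e}+CB\vartheta^{P-1}.
\]
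Since $x_{ik}\le N$, Fubini's theorem gives $\av{\hat x}\ge hX_k-N/T=hX_k-o(1)$. Take $P=\lceil\sqrt B\rceil$, pass to the upper limit, and divide by $h=h_0/B$. The last two terms contribute at most
\[
\frac{CB}{h_0}\Big(P(CB)^Pe^{-\theta B/2}+B\vartheta^{P-1}\Big),
\]
which tends to $0$ as $B\to\infty$. Finally, let $\gamma\to0$.\qed

\section{Selection of the winning virus}\label{sec:main}

Lemma~\ref{lem:tail} only bounds $\av a$ by a multiple of $1/\eta_1$, which is too weak to make \eqref{eq:sub} small when all importation rates are equal. We now improve this bound. We say that virus $1$ \emph{excludes its rivals} if, with $\eta_1=\dots=\eta_m=\eta$,
\begin{equation}\label{eq:excl}
\lim_{\eta\to0}\ \limsup\Big(\Big|X_1-\frac{\cD}{2r_1}\Big|+\sum_{k\ne1}X_k\Big)=0 .
\end{equation}
In the original units, the first statement of Lemma~\ref{lem:balance} reads
\begin{equation}\label{eq:conserve}
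\sum_k2r_kX_k\to\cD .
\end{equation}
To prove \eqref{eq:excl}, it therefore suffices to bound $X_k$ for $k\ne1$. Equation \eqref{eq:conserve} also shows that any virus $k$, if alone and imported at any positive rate, would reach the level $\cD/(2r_k)$. The disappearance of the losers is thus due to competition.

\subsection{Small communities}

\begin{theorem}\label{thm:small}
Consider system \eqref{eq:rep}--\eqref{eq:jumps} under Assumptions~\ref{as:rates}--\ref{as:init}, and suppose that $\eps N\to0$. If $F_k<F_1$, then
\[
\limsup X_k\le C\eta_k\sqrt{\frac{\log(e/\eta_1)}{\eta_1}},
\]
where $C$ depends only on $q$, $\cD$, $w_0$ and the parameters $\beta,\delta,r$ of the viruses. In particular, if $F_1>F_k$ for all $k\ne1$, then virus $1$ excludes its rivals.
\end{theorem}
\textit{Proof:} In this proof, no constant depends on the importation rates.

We first show that complacency is rarely small. While a community is free of infection, $\dot a=1-z$. Each infection-free interval therefore contributes at most $\alpha$ to $\int(1-z)\one\{a<\alpha\}\,dt$. The number of such intervals exceeds the number of introductions by at most one. By Lemmas~\ref{lem:balance} and \ref{lem:upper}, for each $\alpha>0$,
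\begin{equation}\label{eq:small}
\av{\one\{a<\alpha\}}\le\av\chi+\av z+\alpha\Big(\frac1T+\sum_kb_k\av{\nu_k}\Big)\le C\alpha+o(1).
\end{equation}

Next, take $S(t)$ from Proposition~\ref{prop:crit} with $\gamma=1$. Fix $\ell>0$, and let
\[
U=\{i\in S(t):a_i(t)\ge\ell\},\qquad V=\{i\in S(t):a_i(t)\ge\ell^{-1/2}\}.
\]
Apply the bound $R_{S(t)}(a(t))\le2/F_1$ to the vectors with entries $a_i^{-1/2}\one\{i\in U\}$ and $a_i^{-1/2}\one\{i\in V\}$. This gives
\[
\one_U^\top W\one_V\le\frac2{F_1}\sqrt{|U|\,n}\;\ell^{-1/4}\le\frac{w_0}2|U|+Cn\ell^{-1/2}.
\]
On the other hand, $w_0|U|\le\one_U^\top W\one\le\one_U^\top W\one_V+n-|V|$. Hence $|U|\le C(n\ell^{-1/2}+n-|V|)$. By Proposition~\ref{prop:crit} and \eqref{eq:small} with $\alpha=\ell^{-1/2}$,
\[
\limsup\av{\one\{a\ge\ell\}}\le C\ell^{-1/2}.
\]
Lemma~\ref{lem:tail} supplies the integrable bound $\av{\one\{a\ge\ell\}}\le Ce^{-\theta\ell}$, with $\theta=c\eta_1$. We may thus use the reverse Fatou lemma. Splitting the integral at $\ell=\theta^{-1}\log(e/\eta_1)$, we get
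\[
\limsup\av a\le C\int_0^\infty\min\{\ell^{-1/2},e^{-\theta\ell}\}\,d\ell\le C\sqrt{\frac{\log(e/\eta_1)}{\eta_1}} .
\]
Here $\Fup_k=F_k$ and $\Flo_1=F_1$. Proposition~\ref{prop:sub} and \eqref{eq:conserve} complete the proof.\qed

\subsection{Communities of any size}

In a large community, an outbreak can be followed by a long period of distancing, so the argument for \eqref{eq:small} does not apply. We replace it by a condition on the least eigenvalue $\lambda_{\min}(W)$. The condition holds for complete graphs, and for expanders whose nontrivial normalized eigenvalues tend to zero. It also holds for matrices of the form $PP^\top$, which arise when residents of different communities meet at shared places.

\begin{theorem}\label{thm:any}
Consider system \eqref{eq:rep}--\eqref{eq:jumps} under Assumptions~\ref{as:rates}--\ref{as:init}, and suppose that $\liminf\lambda_{\min}(W)\ge0$. If $\Fup_k<\Flo_1$, with the indices defined in \eqref{eq:updown}, then
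\[
\limsup X_k\le\frac{\eta_k}{w_0^2}\cdot\frac{\Fup_k}{\Flo_1-\Fup_k}.
\]
In particular, virus $1$ excludes its rivals in each of the following cases:
\begin{enumerate}
\item $\eps N\to\infty$, and $G_1>G_k$ for all $k\ne1$;
\item $\eps N$ is unrestricted, and $F_1>G_k$ for all $k\ne1$.
\end{enumerate}
\end{theorem}
\textit{Proof:} Let $\lambda=\max\{0,-\lambda_{\min}(W)\}$. Then $\lambda\to0$, and $W'=W+\lambda\,\mathrm{Id}$ is positive semidefinite. Fix $\gamma>0$, take $S(t)$ from Proposition~\ref{prop:crit}, and put $\hat a_i=a_i(t)\one\{i\in S(t)\}$. The definition of $S(t)$ gives $\hat a^\top W\hat a\le(1+\gamma)\one^\top\hat a/\Flo_1$. By the Cauchy--Schwarz inequality for $W'$,
\[
w_0^2(\one^\top\hat a)^2\le(\one^\top W'\hat a)^2\le(1+\lambda)n\Big(\frac{1+\gamma}{\Flo_1}\one^\top\hat a+\lambda\|\hat a\|^2\Big).
\]
Divide by $n^2$ and average. Jensen's inequality and $\av{a^2}\le C$ give
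\[
w_0^2\av{\hat a}^2\le\frac{1+\gamma}{\Flo_1}\av{\hat a}+o(1).
\]
Moreover, $\av{a-\hat a}\le\av{a^2}^{1/2}\av{\one\{i\notin S(t)\}}^{1/2}\to0$. Letting $\gamma\to0$, we obtain $\limsup\av a\le1/(w_0^2\Flo_1)$. Now apply Proposition~\ref{prop:sub} and \eqref{eq:conserve}.\qed

\begin{remark}[Sharpness]
The labels of the viruses are arbitrary. Theorem~\ref{thm:small} and case 1) of Theorem~\ref{thm:any} therefore identify the winner whenever the largest index is attained by a single virus. Case 2) is only a sufficient condition. For any rates satisfying Assumption~\ref{as:rates}, it holds once $r_1$ is small enough relative to the other risk factors.
\end{remark}

\begin{remark}[Fixed payoffs]
Theorem~\ref{thm:small} holds along every admissible sequence. Hence, for given importation rates and any tolerance, there is $\omega>0$ such that its bound holds within that tolerance whenever $w_{\max}$, $K/\log(1/\eps)$, $\log(1/\eps)/N$ and $\eps N$ are all at most $\omega$. This permits $K=\omega^2N$ and $\eps=e^{-\omega N}$ for all large $N$. The perceived risk factors $(N/K)r_k$ are then independent of $N$, as in \cite{cpg25}. So the reversal of Proposition~\ref{prop:ode} occurs with fixed payoffs and arbitrarily many individuals per community.
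\end{remark}

\section{An example}\label{sec:ex}

Take $q=0.2$, $\beta_1=\beta_2=20$, $\delta_1=2$ and $\delta_2=1$, so that Assumption~\ref{as:rates} holds. Virus $2$ has twice the reproduction number of virus $1$. By Proposition~\ref{prop:ode}, the deterministic model eliminates virus $1$ as importation vanishes, for all $r_1$ and $r_2$. The indices \eqref{eq:index} are
\[
F_1=\frac1{r_1},\qquad F_2=\frac3{2r_2},\qquad G_1=\frac8{3r_1},\qquad G_2=\frac{24}{r_2}.
\]
On the complete graph, under Assumptions~\ref{as:net}--\ref{as:init}, the theorems give the following outcomes.
\begin{center}
\begin{tabular}{l|c|c}
Community size & Virus $1$ excludes virus $2$ & Virus $2$ excludes virus $1$\\\hline
$\eps N\to0$ & $r_2>1.5\,r_1$ & $r_2<1.5\,r_1$\\
$\eps N\to\infty$ & $r_2>9\,r_1$ & $r_2<9\,r_1$
\end{tabular}
\end{center}
For $1.5<r_2/r_1<9$, the size of the communities decides the contest.

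The example also shows what perceived risk can achieve as a control in this regime. A campaign that raises $r_2$ past the threshold removes virus $2$ without changing any biological rate. By \eqref{eq:conserve}, no fixed choice of risk factors removes both viruses. The campaign can even increase the number of cases. As the threshold is crossed, the limit of $X_1+X_2$ jumps from $\cD/(2r_2)$ to $\cD/(2r_1)$, which in large communities is a ninefold rise.

More generally, both indices in \eqref{eq:index} are increasing functions of $\beta_k/\delta_k$ divided by $r_k/\delta_k$, the total alarm raised by one infection. Whenever the virus of largest index defeats a rival with a larger reproduction number, it therefore raises less alarm per infection than that rival.

\section{Conclusion}\label{sec:end}
We have shown that the perceived risk factors of \cite{cpg25}, which do not enter the competition in a well-mixed population, enter it at leading order in weakly coupled stochastic communities. Under Assumptions~\ref{as:rates}--\ref{as:init} and vanishing importation, the winner maximizes $F_k$ in small communities. In large communities it maximizes $G_k$, provided that the spectrum of the network is asymptotically nonnegative.

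Several cases are not covered. We do not have a sharp criterion when $\eps N$ stays of order one, and we do not know whether Theorem~\ref{thm:any} needs its spectral condition. The proofs use importation and small link weights, so closed populations and networks of bounded degree remain open. They also use the long memory of the replicator equation, and it would be useful to know which other learning rules lead to the same selection.

\end{document}
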